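# Optimal Load-Balancing for Bounded Flows over Fading Channels, to Within a Constant per Access Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted wireless network in which flows with bounded i.i.d. sizes are assigned to $M$ access points (APs). Each flow sees its own i.i.d. finite-state channel, whose zero rate and top rate both have probability bounded away from zero. Let $\epsilon$ be the spare capacity and $\sigma^2$ the variance of the workload arriving in a slot. For fixed $M$ and bounded arrivals, Li, Kong and Wang showed that the Join-the-Least-Workload (JLW) Algorithm attains the optimal mean workload $\sigma^2/(2\epsilon)+o(1/\epsilon)$.

In this work, we determine the minimum mean workload over all routing and scheduling policies up to a constant per AP. For every $M$, every load below capacity and every i.i.d. arrival process with finite variance, it equals $\sigma^2/(2\epsilon)+\kappa_\Sigma L+O(M)$. The coefficient $\kappa_\Sigma$ is explicit and of order $M$. The factor $L$ is also explicit, and equals $\ln\big(M^2/(\sigma^2+M\epsilon)\big)+O(1)$ when at most $O(M)$ flows arrive per slot. We attain this value with an algorithm whose dispatcher needs no feedback from the APs. We also show that, with bounded arrivals, fixed $M$ and non-vanishing variance, the heavy-traffic error of JLW is $O(1)$. With $O(M)$ arrivals per slot and high load, however, this error grows at least quadratically in $M$.

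## I. Introduction

Crowded venues are covered by many access points, and their users typically transfer a file and then leave. Such a network must decide where each new flow goes and which flow each AP serves. Fading couples these decisions. An AP with many flows nearly always finds one with a good channel, whereas an AP with few flows often loses the slot. A heavily loaded network must therefore keep some backlog at every AP in order to use its capacity. We ask how much backlog is needed.

Scheduling with flow-level dynamics has been studied with respect to stability and fluid-scale optimality [2]–[4], and the conflict between finishing flows early and preserving multiuser diversity is examined in [5]. The closest work is that of Li, Kong and Wang [1], who introduced the multi-AP model used here. Building on the drift method of [6], they proved that JLW is throughput-optimal and minimizes the heavy-traffic limit of $\epsilon$ times the mean workload. They take $M$ fixed and the arrivals bounded. Their proof leaves an additive error of order $\epsilon^{-1+1/(2d)}$, where $d>1$ depends on the channels, and their lower bound does not involve fading.

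Finer results exist for servers without multiuser diversity. The heavy-traffic error of discrete-time Join-the-Shortest-Queue (JSQ) is $O(\log(1/\epsilon))$ [7], and constant errors are known for a class of central-queue systems with Poisson arrivals [8]. For growing $M$, the classical limit of discrete-time JSQ is proved in [9] when $\epsilon=M^{1-\alpha}$ with $\alpha>4$; see also [10]. Recent work treats Markov-modulated rates [11] and many-server limits with exponential servers [12]. In these models, a server with enough jobs loses no capacity. In ours, it loses some at every backlog level, and this produces a new term in the optimal workload.

Our contributions are as follows.

- In Section II, we describe the model, which has bounded flow sizes and arrivals with finite variance.
- In Section III, we bound the error of JLW from both sides for bounded arrivals and high load. For fixed $M$ and non-vanishing variance, the error is bounded by a constant.
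- In Section IV, we give a new algorithm and a lower bound for all policies. They match up to $O(M)$, uniformly in $M$, the load and the arrival distribution (Theorem 1).
- In Section V, we evaluate these bounds. In particular, when $\sigma^2=\Theta(M)$ and $O(M)$ flows arrive per slot, we find exactly how heavy the traffic must be for $\sigma^2/(2\epsilon)$ to be accurate.

Sections VI and VII contain the proofs. Several of our tools come from earlier work. The routing rule is the multi-layered round robin of Down and Wu [13] with a particular choice of classes; see also [14]. Keeping many users backlogged to exploit random connectivity goes back to [15]. We use quadratic test functions as in [6], exponential ones as in [16], and a test function with localized curvature as in the concentration inequalities of Stein's method [17].

*Notation.* We write $(x)_+=\max\{x,0\}$. When the time index is dropped, $Z$ and $Z^+$ stand for $Z[t]$ and $Z[t+1]$. The symbol $\mathbb E_t$ denotes expectation given the history before the arrivals and channel states of slot $t$.

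## II. System Model

We use the model of [1], except that the number of arrivals need not be bounded. There are $M$ APs, and the network starts empty. The numbers $A_\Sigma[t]$ of flows arriving in slots $t=0,1,\dots$ are i.i.d. with positive mean and finite variance. Flow sizes are independent of these numbers and are i.i.d. copies of a random variable $F\in\{1,\dots,F_{\max}\}$. A flow is assigned to one AP on arrival and can be served from the next slot on.

The channel rates are integers $0=c_0<c_1<\dots<c_K=c_{\max}$. In each slot, flow $j$ at AP $m$ has rate $C_{m,j}[t]=c_k$ with probability $p_{m,k}$, independently of everything else. We assume that $p_{m,0}\ge p$ and $p_{m,K}\ge p$ for all $m$, where $p>0$. Each AP serves at most one flow per slot. A served flow with $R$ residual packets and rate $C$ sends $\min\{R,C\}$ packets. A *policy* makes the routing and scheduling decisions. It may use the entire past, the current arrivals and their sizes, the current channel states, and independent randomization.

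A flow with $R$ residual packets has workload $\lceil R/c_{\max}\rceil\le w_{\max}\triangleq\lceil F_{\max}/c_{\max}\rceil$. Let $N_m[t]$ and $W_m[t]$ be the number of flows and the workload at AP $m$, and let $\nu_m[t]$ be the workload routed to it in slot $t$. Then

$$W_m[t+1]=W_m[t]+\nu_m[t]-1+U_m[t],\tag{1}$$

where $U_m[t]\in\{0,1\}$ indicates a *lost slot*, in which service does not reduce the workload. A subscript $\Sigma$ denotes a sum over the APs. We put

$$\rho=\mathbb E[\nu_\Sigma],\qquad \epsilon=M-\rho,\qquad \sigma^2=\operatorname{Var}(\nu_\Sigma),$$

and assume $\epsilon>0$. The mean workload of a policy is

$$\overline W=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[W_\Sigma[t]],$$

and $\overline W^{*}$ is its infimum over all policies. For a positive recurrent system, $\overline W$ is the steady-state mean studied in [1].

Our results involve one parameter of the arrivals and one of the channels. For the first, let

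$$\delta=\frac{\epsilon}{M},\qquad \xi[t]=\frac{\nu_\Sigma[t]}{M}-1,\qquad \tau=\delta+\mathbb E\big[\min\{\xi^2,|\xi|\}\big],\qquad L=\ln\frac2\tau .\tag{2}$$

We have $\xi\ge-1$, $\mathbb E[\xi]=-\delta$, $\mathbb E[\xi^2]=\sigma^2/M^2+\delta^2$ and $\mathbb E|\xi|\le2-\delta$. Hence $\delta\le\tau\le2$ and $L\ge0$.

For the second, let $\ell(r)=r-c_{\max}(\lceil r/c_{\max}\rceil-1)\in\{1,\dots,c_{\max}\}$. This is the size of the last piece when $r$ packets are sent at full rate. Define

$$r_*=\min\{\ell(f):\Pr\{F=f\}>0\},\qquad q_m=\Pr\{C_{m,j}<r_*\},\qquad \kappa_m=\frac1{\ln(1/q_m)}.\tag{3}$$

Since $p\le q_m\le1-p$, the sum $\kappa_\Sigma$ is of order $M$.

The *best-rate scheduler* of [1] serves a flow with the largest current rate. More generally, we call a scheduler *opportunistic* if it ignores the arrivals of the current slot and has $U_m=0$ whenever some flow at AP $m$ has rate $c_{\max}$. Since $N_m\ge W_m/w_{\max}$, every such scheduler satisfies

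$$\mathbb E_t[U_m]\le(1-p)^{N_m}\le e^{-\gamma W_m},\qquad \gamma\triangleq\frac1{w_{\max}}\ln\frac1{1-p}.\tag{4}$$

Throughout, $B$ is a finite constant that may change from line to line. It depends only on $c_{\max}$, $p$ and the distribution of $F$. **It does not depend on $M$, $\epsilon$ or the distribution of $A_\Sigma$.** A constant $B_a$ may also depend on $a$.

## III. Performance of the JLW Algorithm

In this section, we examine the algorithm of [1] beyond its first-order limit.

> **JLW Algorithm [1].** All flows arriving in a slot join one AP of currently minimal workload, with ties broken at random. Every AP uses the best-rate scheduler.

We assume in this section that

$$\nu_\Sigma[t]\le aM\quad\text{for some integer }a\ge1.\tag{5}$$

For fixed $M$, this is the boundedness assumption of [1]. It gives $|\xi|\le a$, and therefore $(\delta+\sigma^2/M^2)/a\le\tau\le2(\delta+\sigma^2/M^2)$. Thus

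$$\Big|L-\ln\frac{M^2}{\sigma^2+M\epsilon}\Big|\le\ln(2a).\tag{6}$$

**Proposition 1.** *Assume (5) and $\rho\ge M/2$. Under the JLW Algorithm,*

$$\overline W\le\frac{\sigma^2}{2\epsilon}+\frac{ML}{\gamma}+B_aM^2 .$$

*Proof.* See Section VII-D. ∎

If $M$ and $a$ are fixed and $\sigma^2$ stays away from zero, the last two terms stay bounded as $\epsilon\downarrow0$. The next result shows that their quadratic growth in $M$ is real.

**Proposition 2.** *Assume (5), $M\ge16$ and $\rho\ge15M/16$. Under any policy that sends all arrivals of a slot to a single AP, including JLW,*

$$\overline W\ge\frac{\sigma^2}{2\epsilon}+\frac{M^2}{32}-6a^2M .$$

*Proof.* See Section VII-D. ∎

Hence the insensitivity of JLW to $M$ observed in [1] concerns the leading term only. We next find the smallest second term that any policy can have.

## IV. Efficient Load-Balancing and Scheduling Design

In this section, we propose an algorithm and show that it is optimal up to $O(M)$.

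A flow with $\ell(R)=r_*$ sheds a unit of workload at any rate of at least $r_*$, so it protects its AP well against lost slots. The algorithm spreads such flows evenly and uses this ability only as a last resort.

> **Round-Robin-with-Reserve (RRR) Algorithm.** An arriving flow receives a *token* if $\ell(F)=r_*$. Its *class* consists of its initial workload and whether it receives a token.
>
> *Routing.* The successive flows of each class are sent to APs $1,2,\dots,M,1,2,\dots$ in turn.
>
> *Scheduling.* A flow is *reserved* if it holds a token and has workload one. In each slot, each AP does the following.
>
> 1. If some unreserved flow has rate $c_{\max}$, serve one such flow. It keeps its token, if it has one.
> 2. Otherwise, if some flow holding a token has rate at least $r_*$, serve one such flow and remove its token.
> 3. Otherwise, stay idle.
>
> Ties are broken by order of arrival.

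The algorithm needs the flow sizes, $c_{\max}$ and $r_*$. It needs neither the load nor the channel probabilities, and the dispatcher never queries the APs.

A flow holding a token always has $\ell(R)=r_*$, because Step 1 preserves $\ell(R)$. In Step 2, a flow with $R=(k-1)c_{\max}+r_*$ sends between $r_*$ and $c_{\max}$ packets, so its workload becomes $k-1$. Thus a slot is lost exactly when Step 3 is reached. In particular, the scheduler is opportunistic.

**Proposition 3.** *RRR routing with any opportunistic scheduler is throughput-optimal: $\overline W<\infty$ whenever $\rho<M$.*

*Proof.* See Section VI. ∎

**Proposition 4.** *Under the RRR Algorithm,*

$$\overline W\le\frac{\sigma^2}{2\epsilon}+\kappa_\Sigma L+BM.\tag{7}$$

*Under RRR routing with any opportunistic scheduler, including the best-rate scheduler,*

$$\overline W\le\frac{\sigma^2}{2\epsilon}+\frac{ML}{\gamma}+BM.\tag{8}$$

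*Proof.* See Section VII-B. ∎

Neither of the first two terms in (7) can be improved, even with complete state information.

**Proposition 5.** *Under every policy,*

$$\overline W\ge\frac{\sigma^2}{2\epsilon}+\kappa_\Sigma L-BM.$$

*Proof.* See Section VII-C. ∎

Propositions 4 and 5 give our main result.

**Theorem 1.** *In the model of Section II, for every $M\ge1$, every $\epsilon\in(0,M)$ and every arrival distribution with finite variance,*

$$\left|\;\overline W^{*}-\frac{\sigma^2}{2\epsilon}-\sum_{m=1}^M\frac{\ln(2/\tau)}{\ln(1/q_m)}\;\right|\le BM,$$

*where $B$ depends only on $c_{\max}$, $p$ and the bounded flow-size distribution. The mean workload of the RRR Algorithm satisfies the same estimate.*

## V. Examples

In this section, $c_{\max}$, $p$ and the distribution of $F$ are fixed, and (5) holds with a fixed $a$.

### A. Classical Heavy Traffic

Fix $M$ and let $\epsilon\downarrow0$. If $\sigma^2$ has a positive limit, then $L$ is bounded by (6). Propositions 1 and 5 give

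$$\overline W^{\rm JLW}=\frac{\sigma^2}{2\epsilon}+O(1)=\overline W^{*}+O(1),$$

where $\sigma^2$ is the variance at the given $\epsilon$. If instead $\sigma^2=O(\epsilon)$, then Theorem 1 gives $\overline W^*=\kappa_\Sigma\ln(1/\epsilon)+O(1)$.

### B. High-Density Networks

Let $M\to\infty$ with $\epsilon=o(M)$ and $\sigma^2=\Theta(M)$, the usual scaling when the arrivals are a sum of $M$ independent streams. Then $L=\ln(M/(1+\epsilon))+O(1)\to\infty$. Theorem 1 and Propositions 1 and 2 give

$$\overline W^{*}=\frac{\sigma^2}{2\epsilon}+\kappa_\Sigma\ln\frac{M}{1+\epsilon}+O(M),\qquad \overline W^{\rm JLW}=\frac{\sigma^2}{2\epsilon}+\Theta(M^2).$$

Dividing by $\sigma^2/(2\epsilon)=\Theta(M/\epsilon)$ yields two exact thresholds:

- $\overline W^{*}\sim\sigma^2/(2\epsilon)$ if and only if $\epsilon\ln M\to0$.
- $\overline W^{\rm JLW}\sim\sigma^2/(2\epsilon)$ if and only if $\epsilon M\to0$.

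In this entire regime, $\overline W^{\rm RRR}/\overline W^{*}\to1$. At $\epsilon=1$, JLW exceeds the optimum by a factor of order $M/\ln M$.

### C. Impact of the Flow Sizes

The simulations in [1] use rates $0,1,5,10$ with probabilities $0.1,0.2,0.5,0.2$. If all flow sizes are multiples of $10$, then $q_m=0.8$ and $\kappa_m\approx4.48$. If some size congruent to $1$ modulo $10$ has a fixed positive probability, then $q_m=0.1$ and $\kappa_m\approx0.43$. Two systems with the same workload arrival process can thus have second terms that differ by a factor of ten.

## VI. Throughput Optimality Analysis

In this section, we prove Proposition 3 and reduce each AP to a one-dimensional recursion.

Under round robin, the number of flows of a class sent to AP $m$ before slot $t$ differs from the average over the APs by less than one. There are at most $2w_{\max}$ classes. Therefore

$$D_m[t]\triangleq\sum_{s<t}\Big(\nu_m[s]-\frac{\nu_\Sigma[s]}M\Big)\quad\text{satisfies}\quad|D_m[t]|\le2w_{\max}^2 .$$

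Put $X_m=W_m-D_m$. By (1),

$$X_m^+=X_m+\xi+U_m,\qquad |X_m-W_m|\le2w_{\max}^2,\qquad\sum_mX_m=W_\Sigma.\tag{9}$$

It follows that

$$\mathbb E_t\big[(X_m^+)^2-X_m^2\big]\le-2\delta X_m+2X_m\mathbb E_t[U_m]+2\mathbb E[\xi^2]+2 .$$

By (4), $X_m\mathbb E_t[U_m]\le(W_m+2w_{\max}^2)e^{-\gamma W_m}\le B$. Taking expectations and summing over $t<T$ shows that $T^{-1}\sum_{t<T}\mathbb E[X_m[t]]$ is bounded in $T$. This proves Proposition 3. ∎

We also need $\overline W<\infty$ under JLW, which is shown in [1]. It follows in the same way from

$$\mathbb E_t\Big[\sum_m\big((W_m^+)^2-W_m^2\big)\Big]\le2\rho W_{\min}-2W_\Sigma+\frac{2M}\gamma+\mathbb E[\nu_\Sigma^2]+M,$$

where $W_{\min}=\min_mW_m$, because $\rho W_{\min}\le(1-\delta)W_\Sigma$.

## VII. Mean Workload Analysis

In this section, we prove the remaining propositions. Each proof estimates the workload level at which slots are lost, since this level determines the excess over $\sigma^2/(2\epsilon)$.

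### A. One-Dimensional Drift Estimates

General policies need not have a steady state, so we work with time averages. Fix a policy with $\overline W<\infty$; the lower bounds are trivial otherwise. Choose horizons $T_n\to\infty$ along which the limit superior defining $\overline W$ is attained, and write

$$\overline{\mathbb E}[Z]=\lim_{n\to\infty}\frac1{T_n}\sum_{t<T_n}\mathbb E[Z[t]] .$$

Only countably many processes $Z$ occur below. By a diagonal argument, we may assume that all these limits exist in $[-\infty,\infty]$. If $V[t]\ge0$ is integrable for each $t$, then telescoping gives

$$\overline{\mathbb E}[V^+-V]\ge0.\tag{10}$$

**Lemma 1.** *Let $X[t]$ be determined by the history before slot $t$ and bounded below by a constant. Suppose that $X[0]=0$, $\overline{\mathbb E}[X]<\infty$, and $X^+=X+\xi+U$ with $U\in[0,1]$. Let $y\ge0$.*

*(i) $\overline{\mathbb E}[U]=\delta$.*

*(ii) If $U[t]$ and $\xi[t]$ are conditionally independent given that history, then*

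$$\overline{\mathbb E}[X]\le\frac{\sigma^2}{2M\epsilon}+y+\frac12+\frac1\delta\,\overline{\mathbb E}\big[U(X-y)_+\big].$$

*(iii) If $X\ge0$, then*

$$\overline{\mathbb E}[X]\ge\frac{\sigma^2}{2M\epsilon}+y-\frac1\delta\,\overline{\mathbb E}\big[U(y-X-\xi)_+\big].$$

*(iv) For every $\theta>0$,*

$$\overline{\mathbb E}\big[(X-y)_+e^{-\theta(X-y)}\big]\le\frac2\theta\Big(1+\frac{8e^{\theta/2}}\theta\Big)\frac\delta\tau .$$

*Proof.* See the Appendix. ∎

Part (iv) expresses that $X$ spends only a fraction $O(\delta/\tau)$ of the time near any given level. This is why the logarithm in Theorem 1 involves $\tau$ rather than $\delta$.

### B. Upper Bound Analysis

We prove Proposition 4. Fix an AP and drop its index. By (9) and Proposition 3, Lemma 1 applies to $X$ and $U$. The independence required in (ii) holds because the scheduler ignores the current arrivals.

*Proof of (8).* Take $y=L/\gamma$. By (4) and (9),

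$$\mathbb E_t[U]\le Be^{-\gamma X}\le B\tau e^{-\gamma(X-y)}.$$

Lemma 1(iv) gives $\overline{\mathbb E}[U(X-y)_+]\le B\delta$. Substituting this into Lemma 1(ii) and summing over the APs proves (8).

*Proof of (7).* If $\tau>1/8$, then $L<\ln16$ and (7) follows from (8). So assume $\tau\le1/8$.

Let $Q$ be the number of tokens at the AP, and let $J$ indicate that the AP serves a flow in Step 2. Let $M\alpha$ be the number of tokens issued in the whole network during the slot. At most $w_{\max}$ classes carry tokens. Subtracting the round-robin discrepancy from $Q$, as in Section VI, gives a process $Z$ with

$$Z^+=Z+\alpha-J,\qquad|Z-Q|\le w_{\max}.$$

Put $G=q^Z$. This process is bounded and satisfies $G^+\le G/p$.

A slot is lost exactly when every flow with a token has rate below $r_*$ and every other flow has rate below $c_{\max}$. Hence $\mathbb E_t[U]=q^Q(1-p_K)^{N-Q}$. Since $q\le1-p_K$ and $N\le W$, this probability lies between $q^W$ and $q^Q$. Consequently,

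$$q^X\le B\,\mathbb E_t[U]\qquad\text{and}\qquad\mathbb E_t[U]\le BG.\tag{11}$$

The next lemma shows that $G$ contracts until it is comparable to $q^X$. In this averaged sense, each unit of workload protects the AP as well as a token does.

**Lemma 2.** *There is $\eta>0$, depending only on $c_{\max}$, $p$ and the distribution of $F$, such that whenever $\tau\le1/8$,*

$$\mathbb E_t[G^+]\le(1-\eta)G+Bq^X.\tag{12}$$

*Proof.* We first show that tokens arrive steadily. By (2), $\Pr\{\xi\le-1/2\}\le4\tau\le1/2$. Thus $A_\Sigma\ge M/(2w_{\max})$ with probability at least $1/2$. Let $\pi=\Pr\{\ell(F)=r_*\}>0$. Given $A_\Sigma$, the variable $M\alpha$ is binomial with success probability $\pi$. Since $1-q^{1/M}\ge(1-q)/M\ge p/M$,

$$\mathbb E[q^\alpha\mid A_\Sigma]=\big(1-\pi(1-q^{1/M})\big)^{A_\Sigma}\le e^{-\pi pA_\Sigma/M}.$$

Therefore $\mathbb E[q^\alpha]\le1-2\eta$, where $\eta=\frac14\big(1-e^{-\pi p/(2w_{\max})}\big)$.

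Next, at most $Q$ flows are reserved, and each has workload one. So at least $(W-Q)/w_{\max}$ flows are unreserved. Step 2 is reached only if none of them has rate $c_{\max}$, and hence

$$\mathbb E_t[J]\le e^{-\gamma(W-Q)}.$$

Define $y_0$ by $e^{-\gamma y_0}=\eta p$. If $W-Q>y_0$, the conditional independence of $\alpha$ and $J$ gives

$$\mathbb E_t[G^+]=G\,\mathbb E[q^\alpha]\,\mathbb E_t[q^{-J}]\le G(1-2\eta)(1+\eta)\le(1-\eta)G .$$

If $W-Q\le y_0$, then $Z\ge X-B$, and so $G^+\le G/p\le Bq^X$. ∎

Averaging (12) and using (10), (11) and Lemma 1(i), we obtain

$$\overline{\mathbb E}[G]\le B\,\overline{\mathbb E}[q^X]\le B\delta.\tag{13}$$

Now take $y=\kappa L$, so that $q^y=\tau/2$, and put $h=(X-y)_+$. We have $h^+\le h+|\xi|+1$, $G^+\le G/p$ and $\mathbb E|\xi|\le2$. Together with (12), these give

$$\mathbb E_t[G^+h^+]\le(1-\eta)Gh+Bq^Xh+3G/p .$$

Applying (10) to $V=Gh$ yields

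$$\eta\,\overline{\mathbb E}[Gh]\le B\,\overline{\mathbb E}[q^Xh]+\frac3p\,\overline{\mathbb E}[G]\overset{(a)}{\le}B\tau\,\overline{\mathbb E}\big[(X-y)_+e^{-(X-y)/\kappa}\big]+B\delta\overset{(b)}{\le}B\delta .$$

Step (a) uses $q^y=\tau/2$ and (13). Step (b) uses Lemma 1(iv) with $\theta=1/\kappa$, which lies in the fixed interval $[\ln\frac1{1-p},\ln\frac1p]$.

By (11), $\overline{\mathbb E}[Uh]\le B\,\overline{\mathbb E}[Gh]\le B\delta$. Lemma 1(ii) now gives

$$\overline{\mathbb E}[X_m]\le\frac{\sigma^2}{2M\epsilon}+\kappa_mL+B .$$

Summing over $m$ proves (7). ∎

### C. Lower Bound Analysis

We prove Proposition 5. A general policy can use low rates to create flows with $\ell(R)<r_*$, which are easier to serve than any new flow. To account for this, we replace the workload by

$$\psi(r)=\frac1{r_*}\,\big|\{i\in\{1,\dots,r\}:\ell(i)\le r_*\}\big| .$$

Any $c_{\max}$ consecutive positive integers include exactly $r_*$ values $i$ with $\ell(i)\le r_*$. The function $\psi$ therefore has three properties.

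1. $\psi(r)\le\lceil r/c_{\max}\rceil$, with equality if $\ell(r)\ge r_*$. In particular, equality holds for every arriving flow.
2. A transmission lowers $\psi$ by at most $1$. It lowers $\psi$ by at most $1-1/r_*$ if fewer than $r_*$ packets are sent.
3. $\psi(r)\ge1$ whenever $r\ge r_*$.

Let $\Psi_m$ be the sum of $\psi(R)$ over the flows at AP $m$, and let $\Delta_m\in[0,1]$ be its decrease through service in the current slot. Put

$$X=\frac{\Psi_\Sigma}M,\qquad U=\frac1M\sum_m(1-\Delta_m).$$

By Property 1, $0\le X\le W_\Sigma/M$ and $X^+=X+\xi+U$, so Lemma 1 applies. We do not assume that $U$ is independent of $\xi$.

By Property 3, at most $\Psi_m$ flows at AP $m$ have $r_*$ or more packets. With conditional probability at least $q_m^{\Psi_m}$, all of them have rate below $r_*$. On that event, the AP sends fewer than $r_*$ packets, whatever the policy does. Put $\theta=M/\kappa_\Sigma$ and $\kappa_{\max}=\max_m\kappa_m$. Property 2 and Jensen's inequality with weights $\kappa_m/\kappa_\Sigma$ give

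$$\mathbb E_t[U]\ge\frac1{Mr_*}\sum_me^{-\Psi_m/\kappa_m}\ge\frac{\kappa_\Sigma}{Mr_*\kappa_{\max}}\sum_m\frac{\kappa_m}{\kappa_\Sigma}e^{-\Psi_m/\kappa_m}\ge\frac{e^{-\theta X}}{\theta r_*\kappa_{\max}} .$$

Both $\theta$ and $1/\kappa_{\max}$ lie in $[\ln\frac1{1-p},\ln\frac1p]$. Hence Lemma 1(i) yields

$$\overline{\mathbb E}\big[e^{-\theta X}\big]\le B\delta.\tag{14}$$

The quantity $e^{-\theta s}-1+\theta s$ is at most $\theta^2e^\theta s^2/2$ for $|s|\le1$ and at most $\theta s$ for $s>1$. Since $\xi\ge-1$ and $\mathbb E[\xi]=-\delta$, it follows that

$$\mathbb E\big[e^{-\theta\xi}\big]-1\le B\tau.\tag{15}$$

By convexity, $e^{-\theta U}\le1-(1-e^{-\theta})U$, and so

$$e^{-\theta X^+}\le e^{-\theta(X+\xi)}-(1-e^{-\theta})\,Ue^{-\theta(X+\xi)} .$$

We apply (10) to $V=e^{-\theta X}$. Since $\xi$ is independent of $X$, (14) and (15) give

$$(1-e^{-\theta})\,\overline{\mathbb E}\big[Ue^{-\theta(X+\xi)}\big]\le\big(\mathbb E[e^{-\theta\xi}]-1\big)\,\overline{\mathbb E}\big[e^{-\theta X}\big]\le B\tau\delta .$$

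Finally, take $y=L/\theta$. For every real $s$,

$$(y-s)_+\le\frac{e^{\theta(y-s)}}\theta=\frac{2e^{-\theta s}}{\theta\tau}.$$

Thus $\overline{\mathbb E}[U(y-X-\xi)_+]\le B\delta$, and Lemma 1(iii) gives

$$\overline W\ge M\,\overline{\mathbb E}[X]\ge\frac{\sigma^2}{2\epsilon}+\kappa_\Sigma L-BM .$$

This proves Proposition 5. ∎

### D. Analysis of the JLW Algorithm

In this subsection, $X=W_\Sigma/M$ and $U=U_\Sigma/M$. Lemma 1 applies by (1).

*Proof of Proposition 1.* We first prove a state-space collapse bound that vanishes linearly in $\epsilon$. Define the nonnegative integers

$$d_m=(W_m-W_{\min}-aM)_+,\qquad S=\sum_md_m,$$

and the Lyapunov function

$$V(\mathbf W)=\sum_{m,m'}\big((W_m-W_{m'}-aM)_+\big)^2 .$$

Subtracting $1$ from every coordinate does not change $V$. By (1), we may therefore first add $\nu_\Sigma$ to the chosen AP $m^*$ and then add each $U_m$.

In the first stage, the terms $(m^*,m')$ remain zero by (5). The term $(m,m^*)$ changes from $d_m^2$ to $((d_m-\nu_\Sigma)_+)^2$, so it falls by at least $d_m$ if $\nu_\Sigma\ge1$. The other terms are unchanged. After this stage, the term $(m,m')$ is at most $d_m^2$, so the second stage raises it by at most $(2d_m+1)U_m$. Since $\Pr\{\nu_\Sigma\ge1\}\ge\rho/(aM)\ge1/(2a)$,

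$$\mathbb E_t[V^+-V]\le-\frac S{2a}+M\sum_m(2d_m+1)\,\mathbb E_t[U_m].$$

Choose $d_0\ge0$, depending only on $a$ and $\gamma$, such that $(2/\gamma)e^{-\gamma d_0}\le1/(4a)$. If $d_m>d_0$, then $W_m\ge M+d_0$, and (4) gives

$$2M\,\mathbb E_t[U_m]\le2Me^{-\gamma M}e^{-\gamma d_0}\le\frac1{4a}.$$

Treating the APs with $d_m>d_0$ and those with $d_m\le d_0$ separately, we obtain

$$\mathbb E_t[V^+-V]\le-\frac S{4a}+(2d_0+1)M^2\,\mathbb E_t[U].$$

By (10) and Lemma 1(i),

$$\overline{\mathbb E}[S]\le B_aM^2\delta.\tag{16}$$

Now take $y=aM+1+L/\gamma$. We have $X\le W_{\min}+aM+S/M$ and $\mathbb E_t[U]\le e^{-\gamma W_{\min}}$. There are two cases.

- If $S\le M$, then $W_{\min}\ge X-y+L/\gamma$. Hence $\mathbb E_t[U]\le\frac\tau2e^{-\gamma(X-y)}$.
- If $S>M$, we use $(X-y)_+\le W_{\min}+S/M$. Hence $(X-y)_+\mathbb E_t[U]\le1/\gamma+S/M\le(1+1/\gamma)S/M$.

Combining the cases with Lemma 1(iv) and (16) gives

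$$\overline{\mathbb E}\big[U(X-y)_+\big]\le\frac\tau2\,\overline{\mathbb E}\big[(X-y)_+e^{-\gamma(X-y)}\big]+\frac BM\,\overline{\mathbb E}[S]\le B_aM\delta .$$

Lemma 1(ii), multiplied by $M$, completes the proof. ∎

*Proof of Proposition 2.* Let $n=\lfloor M/4\rfloor$ and $y=n/4-1$. Then $y\ge0$ and $y\ge M/16-5/4$.

Suppose that $X[t]\le y+1=n/4$. Then at least $M/2$ APs have workload at most $n/2$. At most $n$ APs receive flows in slots $t,\dots,t+n-1$. Thus at least $M/4$ APs each lose at least $n/2$ of these slots, and

$$\sum_{s=t}^{t+n-1}U[s]\ge\frac n8\,\mathbf 1\{X[t]\le y+1\}.$$

By Lemma 1(i),

$$\overline{\mathbb E}\big[\mathbf 1\{X\le y+1\}\big]\le8\delta.\tag{17}$$

Let $f(s)=\frac12((y-s)_+)^2$, whose derivative is $1$-Lipschitz. Then

$$f(X^+)\le f(X+\xi)-U(y-X-\xi)_++U/2 .$$

Moreover, $\xi\ge-1$ implies $f(X+\xi)=f(X)=0$ when $X>y+1$. Hence

$$f(X+\xi)-f(X)\le\big(-\xi(y-X)_++\xi^2/2\big)\mathbf 1\{X\le y+1\}.$$

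We add these inequalities and apply (10) and (17). Using $X\ge0$, $|\xi|\le a$ and $\delta\le1/16$, we obtain

$$\overline{\mathbb E}\big[U(y-X-\xi)_+\big]\le\frac\delta2+8\delta\Big(\delta y+\frac{a^2}2\Big)\le\delta\Big(\frac12+\frac y2+4a^2\Big).$$

Lemma 1(iii) gives $\overline{\mathbb E}[X]\ge\sigma^2/(2M\epsilon)+M/32-9/8-4a^2$. Multiplying by $M$ proves the claim. ∎

## VIII. Conclusions

For bounded flow sizes and i.i.d. arrivals with finite variance, we determined the minimum mean workload under flow-level dynamics and fading up to a constant per AP. It is the sum of the resource-pooling term $\sigma^2/(2\epsilon)$ and an explicit logarithmic cost of multiuser diversity, and the RRR Algorithm attains it. Under bounded arrivals and high load, JLW has a constant error for fixed $M$ and non-vanishing variance, but that error grows at least quadratically with $M$. Our upper bounds rely on bounded flow sizes. Whether Theorem 1 extends to all flow sizes with finite variance remains open.

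## Appendix: Proof of Lemma 1

*Part (i).* Choose $b$ with $X\ge-b$ and put $x_t=\mathbb E[X[t]]+b\ge0$. Then $x_{t+1}\le x_t+1$. Fix $\zeta\in(0,1]$. If $x_T\ge\zeta T$, then $x_t\ge\zeta T/2$ for the last $\lfloor\zeta T/2\rfloor$ indices $t<T$, and so

$$\frac1T\sum_{t<T}x_t\ge\frac\zeta2\Big\lfloor\frac{\zeta T}2\Big\rfloor .$$

Since $\overline{\mathbb E}[X]<\infty$, this can happen for only finitely many $T=T_n$. Hence $\mathbb E|X[T_n]|=o(T_n)$, and telescoping gives

$$\overline{\mathbb E}\big[f(X^+)-f(X)\big]=0\quad\text{for every }f\text{ that is Lipschitz on }[-b,\infty).\tag{18}$$

Taking $f(s)=s$ proves (i).

*Part (ii).* By conditional independence,

$$\mathbb E_t\big[(X^+)^2-X^2\big]=-2\delta X+2X\,\mathbb E_t[U]+\mathbb E[\xi^2]-2\delta\,\mathbb E_t[U]+\mathbb E_t[U^2].$$

Using (10), (i) and $U^2\le U$, we get

$$2\delta\,\overline{\mathbb E}[X]\le2\,\overline{\mathbb E}[UX]+\frac{\sigma^2}{M^2}+\delta .$$

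Since $\overline{\mathbb E}[UX]\le\delta y+\overline{\mathbb E}[U(X-y)_+]$, part (ii) follows.

*Part (iii).* For an integer $z>y$, let $f(s)=\int_0^s\min\{r,z\}\,dr$. This function is convex, equals $s^2/2$ for $s\le z$, and is Lipschitz on $[0,\infty)$. Therefore

$$f(X^+)\ge f(X+\xi)+U\min\{X+\xi,z\}\ge f(X+\xi)+Uy-U(y-X-\xi)_+$$

and

$$f(X+\xi)\ge f(X)+\xi\min\{X,z\}+\tfrac12\xi^2\,\mathbf 1\{X\le z/2\}\,\mathbf 1\{\xi\le z/2\}.$$

By (18), (i), the independence of $\xi$ and $X$, and Markov's inequality,

$$\delta\,\overline{\mathbb E}[X]\ge\tfrac12\,\mathbb E\big[\xi^2\mathbf 1\{\xi\le z/2\}\big]\Big(1-\frac{2\,\overline{\mathbb E}[X]}z\Big)+\delta y-\overline{\mathbb E}\big[U(y-X-\xi)_+\big].$$

Let $z\to\infty$ and use $\mathbb E[\xi^2]\ge\sigma^2/M^2$.

*Part (iv).* Put $\beta=\theta/2$. Choose $f$ with $f''(s)=e^{-\beta|s-y|}$ and $f'(-\infty)=0$. Then $0\le f'\le2/\beta$, and $f''(s+r)\ge e^{-\beta}f''(s)$ for $|r|\le1$. Also, for $u\ge0$,

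$$\int_0^{\min\{u,1\}}(u-r)\,dr\ge\tfrac12\min\{u^2,u\}.$$

Since $f$ is increasing, Taylor's formula with integral remainder gives

$$f(X^+)\ge f(X+\xi)\ge f(X)+f'(X)\xi+\tfrac12e^{-\beta}f''(X)\min\{\xi^2,|\xi|\}.$$

By (18) and (2), $\tfrac12e^{-\beta}(\tau-\delta)\,\overline{\mathbb E}[f''(X)]\le2\delta/\beta$. Since $f''\le1$, this implies

$$\tau\,\overline{\mathbb E}[f''(X)]\le\Big(1+\frac{4e^\beta}\beta\Big)\delta .$$

Finally, $(s-y)_+e^{-2\beta(s-y)}\le f''(s)/\beta$ for all $s$, which proves (iv). ∎
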